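# Exact Query Exponents for Weakly Submodular Maximization with Down-Closed Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtered search (Chen, Chen and Weinberger, 2015) gives an $\alpha\gamma$-approximation for a function with submodularity ratio $\gamma$ under any down-closed constraint, where the user chooses $\alpha$. We determine the least number of value queries that such a guarantee requires, in the worst case over constraints. For every fixed $\gamma\in(0,1)$ and target ratio $\rho\in(0,1]$, this number is
$$\big(1+\delta(1-\delta)^{(1-\delta)/\delta}\big)^{n+o(n)},\qquad \delta=1-(1-\rho)^{1/\gamma},$$
on a ground set of size $n$. Blind random sampling attains it. The lower bound holds for monotone objectives and for algorithms that know the constraint and have unlimited computation. Up to an arbitrarily small loss in the base, it holds for an intersection of constantly many partition matroids, over which linear optimization takes linear time. We also show that the optimal base for monotone objectives is discontinuous at $\gamma=1$ for every $\rho\in(0,1)$, and that the transition occurs when $1-\gamma$ is of order $1/n$.

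## 1 Introduction

Many objectives in subset selection, such as those of sparse regression and dictionary selection, are only approximately submodular. The submodularity ratio $\gamma$ of Das and Kempe (2011) measures how close they are. We study the problem
$$\underset{S\subseteq U}{\text{maximize}}\ \ g(S)\qquad\text{subject to}\ \ S\in\mathcal F, \tag{1}$$
where $|U|=n$, the function $g$ is non-negative with submodularity ratio $\gamma$, and $\mathcal F\subseteq 2^U$ is non-empty and closed under taking subsets. We write $S^*$ for an optimal solution and $g^*=g(S^*)$.

For monotone objectives and simple constraints, polynomial-time guarantees are known. The greedy algorithm achieves $1-e^{-\gamma}$ under a cardinality constraint (Das and Kempe, 2011), and a randomized variant achieves $(1+1/\gamma)^{-2}$ under a matroid constraint (Chen et al., 2018). The filtered search (FS) of Chen et al. (2015) handles every down-closed constraint. It is a best-first search guided by a *critically admissible* (CA) heuristic, an upper bound on the best sum of marginal gains over feasible extensions. For any $\alpha\in[0,1]$ it guarantees the ratio $\alpha\gamma$, in exponential worst-case time.

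This leaves the cost of the guarantee open. One would expect good heuristics to lower the base of the exponent, especially when $\gamma$ is close to 1 and linear optimization over $\mathcal F$ is easy.

In this paper, we show that for every fixed $\gamma<1$, no method has a better worst-case base than blind sampling. Let $H$ be the binary entropy in nats. For $\delta\in(0,1]$ define
$$\lambda(\delta)=e^{-H(\delta)/\delta}=\delta(1-\delta)^{(1-\delta)/\delta},\qquad b(\delta)=1+\lambda(\delta),\qquad \delta_{\rho,\gamma}=1-(1-\rho)^{1/\gamma}. \tag{2}$$
The function $b$ increases continuously and strictly from 1 to 2. We prove that a $\rho$-approximation for (1) takes $b(\delta_{\rho,\gamma})^{n+o(n)}$ queries in the worst case. The table gives some values of the base.

| | $\rho=0.1$ | $\rho=0.5$ | $\rho=0.9$ |
|---|---|---|---|
| $\gamma=1/2$ | 1.077 | 1.472 | 1.945 |
| $\gamma\uparrow1$ | 1.039 | 1.250 | 1.697 |

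The main contribution is the lower bound. Its constraint is public and splits into independent blocks of constant size. Under such a constraint, monotone *submodular* functions admit a $(1-1/e)$-approximation in polynomial time. Yet for suitable blocks, a $0.01$-approximation with $\gamma=0.999$ needs exponentially many queries.

We also locate where the benefit of submodularity is lost. For monotone objectives, a fixed $\rho\in(0,1)$ and $\gamma\to1$, blind sampling keeps the optimal base if $n(1-\gamma)\to\infty$. It is beaten by an exponential factor if $n(1-\gamma)\to0$.

The construction rests on one observation. A minimum of increasing linear functions is concave, but can be far from submodular. If only a few of the functions are nearly minimal at any one set, a slight smoothing gives it a submodularity ratio close to 1. A list-decodable code supplies exponentially many linear functions with this property.

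## 2 The Cost of a Controllable Bound

We write $S+x$ for $S\cup\{x\}$ and $g(x|S)=g(S+x)-g(S)$.

**Definition 1 (Submodularity ratio).** *Let $\gamma\in(0,1]$. A function $g$ has ratio $\gamma$ on $\mathcal F$ if*
$$\sum_{x\in X}g(x|S)\ \ge\ \gamma\,[g(S\cup X)-g(S)] \tag{3}$$
*for all disjoint $S,X$ with $S\cup X\in\mathcal F$. It has global ratio $\gamma$ if (3) holds for all disjoint $S,X\subseteq U$.*

The first condition is the one used by Chen et al. (2015). Our upper bounds use only this version, and our hard instances satisfy the global one. For $\gamma<1$, taking $|X|=1$ in (3) shows that $g$ is monotone on $\mathcal F$.

**Definition 2 (Query complexity).** *$Q_n(\rho,\gamma)$ is the least $q$ such that every down-closed $\mathcal F$ on $n$ elements has a randomized algorithm with the following property. For every non-negative monotone $g$ with ratio $\gamma$ on $\mathcal F$, it makes at most $q$ value queries and, with probability at least $1/2$, returns $T\in\mathcal F$ with $g(T)\ge\rho g^*$.*

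The algorithm may depend arbitrarily on $\mathcal F$ and may query infeasible sets. The model therefore covers every heuristic computed from $\mathcal F$ and from queried values of $g$.

**Definition 3 (Block constraint).** *$\mathcal F$ is an $m$-block constraint if $U$ is partitioned into blocks $U_i$ of size at most $m$, each with a down-closed family $\mathcal F_i$, and $\mathcal F=\{S: S\cap U_i\in\mathcal F_i\text{ for all }i\}$.*

**Remarks.** Let $m$ be constant. An $m$-block constraint is an intersection of at most $2^m$ partition matroids. Indeed, each infeasible $A\subseteq U_i$ is excluded by $|S\cap A|\le|A|-1$, and one partition matroid can hold one such inequality from every block. Linear optimization separates over the blocks, so the tight CA heuristic takes $O(n)$ time.

Choosing one feasible set per block is itself a partition matroid constraint. If $g$ is monotone submodular, so is the value of the union of the chosen sets. The algorithm of Calinescu et al. (2011) then gives ratio $1-1/e$ in expectation in polynomial time.

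### 2.1 Blind Sampling

> **Algorithm 1** Blind sampling
>
> 1. Input: $\rho$, $\gamma$ and a number of samples $q$. Set $\lambda=\lambda(\delta_{\rho,\gamma})$.
> 2. Draw $q$ sets, each containing every element independently with probability $\lambda/(1+\lambda)$.
> 3. Return the best feasible set among the samples and $\emptyset$.

We use one estimate repeatedly. Fix $\delta\in(0,1)$, and let $j\le k\le n$ satisfy $\delta k\le j\le\delta k+3$. Since $\lambda(\delta)^{\delta k}=e^{-kH(\delta)}$, Stirling's formula gives the first bound below. The second follows from it and from $\binom nj\lambda(\delta)^j\le b(\delta)^n$:
$$\binom kj\lambda(\delta)^j=\Omega(n^{-1/2}),\qquad \binom nj\Big/\binom kj=O\big(\sqrt n\,b(\delta)^n\big). \tag{4}$$

**Lemma 1.** *Let $g\ge0$ have ratio $\gamma$ on $\mathcal F$, and let $\rho\in(0,1)$. Put $\delta=\delta_{\rho,\gamma}$, $k=|S^*|$ and $j=j(k)=\min\{k,\lceil\delta(k+1)\rceil+1\}$. At least a $\gamma/n$ fraction of the $j$-subsets of $S^*$ have value at least $\rho g^*$.*

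**Proof:** The claim is trivial if $j=k$ or $g^*=0$. Otherwise, let $L_i$ be a uniform $i$-subset of $S^*$, and let $d_i=g^*-\mathbb E\,g(L_i)$. Applying (3) with $X=S^*\setminus L_i$ gives
$$d_{i+1}\le\Big(1-\frac{\gamma}{k-i}\Big)d_i\le\Big(\frac{k-i}{k-i+1}\Big)^{\gamma}d_i .$$
The product telescopes, so $d_{j-1}\le(1-\frac{j-1}{k+1})^\gamma g^*\le(1-\rho)g^*$. One more step gives $d_j\le(1-\gamma/n)(1-\rho)g^*$. Since $g^*-g(L_j)\ge0$, Markov's inequality completes the proof. ■

**Theorem 1.** *Fix $\rho\in(0,1)$ and $\gamma\in(0,1]$, and let $g\ge0$ have ratio $\gamma$ on $\mathcal F$. With $O(n^{3/2}b(\delta_{\rho,\gamma})^n)$ samples, Algorithm 1 returns a $\rho$-approximation with probability at least $1/2$. If $g$ is monotone on $\mathcal F$, a deterministic non-adaptive algorithm that knows $\mathcal F$ achieves ratio $\rho$ with the same order of queries.*

**Proof:** Write $b=1+\lambda$. A sample equals any given $j$-set with probability $\lambda^jb^{-n}$. By Lemma 1 and (4), each sample succeeds with probability $\Omega(n^{-3/2}b^{-n})$.

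For the deterministic algorithm, scan the feasible $k$-sets for each $k$. Keep a set if at least a $\gamma/n$ fraction of its $j(k)$-subsets lie in no set kept earlier. For each $k$, at most $(n/\gamma)\binom nj/\binom kj$ sets are kept. Moreover,
$$\sum_k\binom n{j(k)}\Big/\binom k{j(k)}=O(\sqrt n)\sum_k\binom n{j(k)}\lambda^{j(k)}=O(\sqrt n\,b^n),$$
because $j(k)$ takes each value $O(1)$ times. Query all kept sets and return the best. If $S^*$ is not kept, one of the subsets from Lemma 1 lies in a kept set. That set has value at least $\rho g^*$ by monotonicity. ■

### 2.2 Optimality of Blind Sampling

The lower bounds come from the following family of instances, which we construct in Section 3.

**Theorem 2.** *Let $\delta,\eta>0$ satisfy $\delta+6\eta<1$ and $3\eta<\ln b(\delta)$. There are constants $K$ and $m_0$ such that the following holds for all $m\ge m_0$, $r\ge1$ and $n=mr$. There are an $m$-block constraint $\mathcal F$, a random set $O\in\mathcal F$, and functions $G_O,G_0:2^U\to[0,1]$, with $G_0$ independent of $O$, such that:*

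1. *$G_O$ is monotone, has global ratio $1-K/m$, and satisfies $G_O(O)=1$;*
2. *$G_0(S)\le\delta+6\eta$ for every $S\in\mathcal F$;*
3. *$\Pr_O[G_O(S)\ne G_0(S)]\le b(\delta)^{-n}e^{5\eta n}$ for every $S\subseteq U$.*

When $\gamma$ is smaller than $1-K/m$, a convex transformation uses the difference to widen the gap in values.

**Lemma 2.** *If $G:2^U\to[0,1]$ is monotone with global ratio $\gamma_1$, and $\beta\in(0,1]$, then $1-(1-G)^\beta$ is monotone with global ratio $\beta\gamma_1$.*

**Proof:** The function $\psi(z)=1-(1-z)^\beta$ is increasing and convex. For $z<1$, its chord over $[z,1]$ has slope $\psi'(z)/\beta$. Hence
$$\psi'(z)\Delta\le\psi(z+\Delta)-\psi(z)\le\psi'(z)\Delta/\beta\qquad(0\le\Delta\le1-z).$$
Take $z=G(S)$. Apply the left inequality to each marginal in (3), and the right inequality to the joint gain. If $G(S)=1$, both sides of (3) vanish. ■

**Theorem 3.** *Fix $\rho\in(0,1]$, $\gamma\in(0,1)$ and $\varepsilon\in(0,1)$. There is a constant $m$ such that, for all large $n$, some $m$-block constraint on $n$ elements has the following property. Every algorithm that achieves ratio $\rho$ with probability at least $1/2$ on all non-negative monotone functions of global ratio $\gamma$ makes at least $(b(\delta_{\rho,\gamma})-\varepsilon)^n$ queries in the worst case.*

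**Proof:** Choose $\delta,\eta$ as in Theorem 2 with
$$\delta+6\eta<\delta_{\rho,\gamma},\qquad b(\delta)e^{-5\eta}>b(\delta_{\rho,\gamma})-\varepsilon .$$
Take $m$ so large that $\beta=\gamma/(1-K/m)$ lies in $(0,1]$ and $1-(1-\delta-6\eta)^\beta<\rho$. Suppose first that $m$ divides $n$. Put $g_O=1-(1-G_O)^\beta$ and $g_0=1-(1-G_0)^\beta$. By Lemma 2, $g_O$ has global ratio $\gamma$. Its optimum is 1, whereas $g_0<\rho$ on $\mathcal F$.

Consider an algorithm with $q$ queries. Fix its random bits and run it on $g_0$ for at most $q$ queries. Its queries and output form at most $q+1$ sets that do not depend on $O$. If $g_O$ agrees with $g_0$ on all of them, the run on $g_O$ is identical and fails. Averaging over $O$ and the random bits gives
$$1/2\le(q+1)\,b(\delta)^{-n}e^{5\eta n}.$$
For general $n$, add a block of fewer than $m$ elements that do not affect the objective. This changes the bound by a constant factor. ■

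Theorems 1 and 3, with exhaustive search for $\rho=1$, give the exact base.

**Corollary 1.** *For all $\rho\in(0,1]$ and $\gamma\in(0,1)$, we have $\lim_{n\to\infty}Q_n(\rho,\gamma)^{1/n}=b(\delta_{\rho,\gamma})$.*

**The case of filtered search.** For $\gamma<1$ and $\alpha>0$, the optimal base for the guarantee of FS is $b(\delta_{\alpha\gamma,\gamma})$, which lies strictly between 1 and 2. FS itself has base 2 for every $\alpha>0$ and every CA heuristic $h$.

To see this, let $\mathcal F=2^U$ and $g(S)=1-2^{-|S|}$. Critical admissibility requires $h(S)\ge(n-|S|)2^{-|S|-1}$. Every set with $|S|\le n-2/\alpha$ therefore has priority $g(S)+\alpha h(S)\ge1$. FS stops only on popping a set with $h=0$, and such a set has priority below 1. By induction on $|S|$, all sets with $|S|\le n-2/\alpha$ are expanded first. Thus the worst-case base of FS can be improved from 2 to $b(\delta_{\alpha\gamma,\gamma})$, and no further.

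### 2.3 Nearly Submodular Functions

As $\gamma\uparrow1$, the base in Corollary 1 tends to $b(\rho)$. We now show that the base drops once $1-\gamma$ is small compared with $1/n$. In that range, $g$ has an approximate linear lower bound on the subsets of $S^*$.

**Lemma 3.** *Let $g\ge0$ be monotone with ratio $\gamma$ on $\mathcal F$, and suppose $g^*>g(\emptyset)$. Put $\vartheta=1/\gamma-1$. There is a probability vector $w$ supported on $S^*$ such that $g(T)\ge(\gamma^nw(T)-n\vartheta)g^*$ for all $T\in\mathcal F$.*

**Proof:** Within $S^*$, inequality (3) for $X=\{x,y\}$ reads $g(x|A+y)\le\gamma^{-1}g(x|A)+\vartheta g(y|A)$. Iterating gives
$$g(x|A')\le\gamma^{-n}\big(g(x|A)+\vartheta g^*\big)\qquad(A\subseteq A'\subseteq S^*\setminus\{x\}).$$
Order $S^*$, and let $v_x$ be the marginal of $x$ with respect to its predecessors. For $x\in T\cap S^*$, take $A'$ to be these predecessors and $A=A'\cap T$. Summing over $x$ gives
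$$g(T)\ge g(T\cap S^*)\ge g(\emptyset)+\gamma^nv(T\cap S^*)-n\vartheta g^*.$$
The claim follows with $w=v/(g^*-g(\emptyset))$. ■

**Theorem 4.** *Fix $\rho\in(0,1)$, and let $\gamma_n\in(0,1]$ tend to 1.*

*a) If $n(1-\gamma_n)\to\infty$, then $\lim Q_n(\rho,\gamma_n)^{1/n}=b(\rho)$.*

*b) If $n(1-\gamma_n)\to0$, then $\limsup Q_n(\rho,\gamma_n)^{1/n}<b(\rho)$.*

**Proof:** a) The upper bound follows from Theorem 1 with a fixed $\gamma$ close to 1. For the lower bound, use Theorem 2 with $r=1$, $m=n$ and $\delta+6\eta<\rho$. For large $n$ we have $1-K/n\ge\gamma_n$, so the argument of Theorem 3 applies directly to $G_O$. Let $\delta\to\rho$ and $\eta\to0$.

b) Choose $\nu\in(0,1/2)$ with $H(\nu)<\ln b(\rho)$. Choose $\xi\in(0,\rho)$ so small that $\rho'=\rho+\xi<1$ and $(1-\rho')^4\nu\ge4\xi$.

The algorithm first queries all feasible sets of size at most $\lceil\nu n\rceil$, using $e^{H(\nu)n+o(n)}$ queries. We may thus assume $g^*>g(\emptyset)$. By Lemma 3, for large $n$ it suffices to query a feasible $T$ with $w(T)\ge\rho'$.

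We are done if the $\lceil\nu n\rceil$ heaviest elements of $S^*$ have weight at least $\rho'$. Otherwise $|S^*|>\nu n$, and weight at least $1-\rho'$ lies on elements of weight at most $1/(\nu n)$. Hence
$$\textstyle\sum_x\sqrt{w_x}\ \ge\ (1-\rho')\sqrt{\nu n}. \tag{5}$$

Fix $k>\nu n$ and put $j=\lceil(\rho-\xi)k\rceil$, so that $j/k\le\rho'$ for large $n$. Consider any distribution of pairs $(A,w)$, where $A\in\mathcal F$ has size $k$ and $w$ is a probability vector on $A$ satisfying (5). Let $L$ be a uniform $j$-subset of $A$. Let $A'$ be a copy of $A$ drawn independently from its conditional law given $L$. Cauchy–Schwarz and Jensen's inequality give
$$
\begin{aligned}
\mathbb E\,w(A')&=\frac jk+\mathbb E\sum_{x\notin L}\mathbb E[w_x\mid L]\,\Pr[x\in A\mid L]\\
&\ge\frac jk+\mathbb E\sum_{x\notin L}\big(\mathbb E[\sqrt{w_x}\mid L]\big)^2
\ \ge\ \frac jk+\frac1n\Big(\mathbb E\sum_{x\notin L}\sqrt{w_x}\Big)^2\\
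&\ge\frac jk+\Big(1-\frac jk\Big)^2(1-\rho')^2\nu\ \ge\ \rho'+2\xi .
\end{aligned}
$$
Since $w(A')\le1$, we get $\Pr[w(A')\ge\rho']\ge2\xi$. The values of $L$ with probability below $\xi/\binom nj$ have total probability at most $\xi$. So there are a value $L_0$ of probability at least $\xi/\binom nj$ and, by conditional independence, a set $T\in\mathcal F$ with $\Pr[w(T)\ge\rho'\mid L=L_0]\ge\xi$. Given $(A,w)$, the event $L=L_0$ has probability at most $1/\binom kj$. Therefore
$$\Pr[w(T)\ge\rho']\ \ge\ \xi^2\binom kj\Big/\binom nj .$$

Only finitely many families $\{T\in\mathcal F:w(T)\ge\rho'\}$ occur. The minimax theorem thus gives one distribution on $\mathcal F$ with this success probability against every pair $(A,w)$. By (4), drawing $O(\sqrt n\,b(\rho-\xi)^n)$ sets from it for each $k$ suffices. ■

## 3 Hard Instances

In this section we prove Theorem 2. Fix $\delta$ and $\eta$, and write $b=b(\delta)$. All constants, including those in $O(\cdot)$, depend only on $\delta$ and $\eta$. We take $m$ sufficiently large throughout.

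**The constraint.** The maximal feasible sets of a block form a constant-weight code with short lists.

**Lemma 4.** *There are constants $\kappa\in(0,1)$, $0<\zeta<\min\{\delta,1-\delta\}/4$ and $\ell$ with the following property. For all large $m$ and $k=\lfloor\kappa m\rfloor$, there is a family $\mathcal C$ of at least $b^me^{-3\eta m}$ subsets of $[m]$, each of size $k$, such that:*

*a) $|T\setminus T'|\ge\zeta k$ for distinct $T,T'\in\mathcal C$;*

*b) for every $A\subseteq[m]$, the list*
$$\Lambda(A)=\{T\in\mathcal C:\ |A|\ge(\delta-\zeta)k\ \text{ and }\ |A\setminus T|\le2\zeta k\}$$
*has at most $\ell$ members.*

**Proof:** Let $\lambda=\lambda(\delta)$ and $\kappa=\lambda/(\delta(1+\lambda))$. Then $\kappa<1$ and $H(\delta\kappa)-\kappa H(\delta)=\ln b$. Put $s=\lceil(\delta-\zeta)k\rceil$ and $d=\lfloor2\zeta k\rfloor$.

Fix $A$ with $|A|\ge s$, and fix an $s$-subset of it. If $|A\setminus T|\le d$, then $T$ contains $s-d$ elements of this subset. For a uniform $k$-set $T$, this has probability at most
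$$\binom sd\binom k{s-d}\Big/\binom m{s-d}.$$
The $m$-th root of this expression tends to $1/b$ as $m\to\infty$ and then $\zeta\to0$. Fix $\zeta$ so that the expression is at most $b^{-m}e^{\eta m}$ for large $m$.

Draw $N=\lfloor b^me^{-2\eta m}\rfloor$ independent uniform $k$-sets, and put $\ell=\lceil1/\eta\rceil$. The probability that some list receives at least $\ell$ draws is at most $2^me^{-\eta m\ell}<1$. Fix an outcome in which none does. The relation $|T\setminus T'|<\zeta k$ is symmetric, and it relates each draw to fewer than $\ell$ draws. Greedy selection keeps at least $N/\ell$ draws satisfying a). ■

Let $U$ consist of $r$ copies of $[m]$, and let $S_i\subseteq[m]$ be the part of $S$ in copy $i$. Define
$$\mathcal F=\{S:\ \text{every }S_i\text{ is contained in a member of }\mathcal C\}.$$
The hidden set $O$ has independent uniform parts $O_1,\dots,O_r\in\mathcal C$.

**A soft minimum.** We need a smooth minimum that ignores large entries exactly, so that they reveal nothing. Write $y_+=\max\{y,0\}$. For a finite vector $z$ and $D>0$, let $\sigma_D(z)$ be the unique $y$ with
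$$\textstyle\sum_j(y+D-z_j)_+^3=D^3. \tag{6}$$

**Lemma 5.** *The function $\sigma_D$ is concave and twice continuously differentiable. Its gradient is a probability vector, and $\min z-D<\sigma_D(z)\le\min z$. Moreover:*

*a) raising or deleting an entry that is at least $\min z+D$ does not change $\sigma_D(z)$;*

*b) if all entries of $\Delta$ lie in $[0,a]$, and at most $M$ entries of $z$ are below $\min z+D+a$, then*
$$\sigma_D(z+\Delta)\ge\sigma_D(z)+\langle\nabla\sigma_D(z),\Delta\rangle-Ma^2/D .$$

**Proof:** The left side of (6) vanishes at $y=\min z-D$, increases strictly from there, and is at least $D^3$ at $y=\min z$. This gives the two bounds and a). It is also convex in $(y,z)$, so the hypograph of $\sigma_D$ is convex. The implicit function theorem gives smoothness and $\partial_j\sigma_D=v_j^2/\sum_iv_i^2$, where $v_j=(y+D-z_j)_+$.

For b), let $y(\tau)=\sigma_D(z+\tau\Delta)$ on $[0,1]$, and define $v_j$ at $z+\tau\Delta$. Then $y'\in[0,a]$, so at most $M$ of the $v_j$ are non-zero. Differentiating (6) twice gives
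$$\textstyle y''\sum_jv_j^2=-2\sum_jv_j(y'-\Delta_j)^2 .$$
By (6), $v_j\le D$ and $\sum_jv_j^2\ge D^2$. Hence $y''\ge-2Ma^2/D$, and b) follows from Taylor's theorem. ■

**The objective.** Set $c=2/(\eta\zeta)$ and $D=\eta/c$, and choose $t>0$ with $ce^{-t\eta}\le\eta$. Since $D=\eta^2\zeta/2$, we have $D+1/k\le\zeta$ for large $m$.

For $A\subseteq[m]$, $T\in\mathcal C$ and $\theta\in[0,\zeta]$, let $z(A,T,\theta)$ be the vector with entries
$$\zeta,\qquad \frac{|A|}k-\delta,\qquad \frac{|A\setminus T'|}k+\theta\,\mathbf 1[T'=T]\quad(T'\in\mathcal C).$$
Put $u(A,T,\theta)=\sigma_D(z(A,T,\theta))$. Each codeword holds the value down on its own subsets, and $\theta$ relaxes this for the codeword $T$. The value $u(A):=u(A,T,0)$ does not depend on $T$. Comparing the entry of $T'$ with the first two entries shows that
$$\text{the entry of }T'\text{ is below }\min z+\zeta\quad\Longrightarrow\quad T'\in\Lambda(A). \tag{7}$$

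We combine the blocks through three functions:
$$W_O(S)=\max_{0\le\theta\le\zeta}\Big[\frac1r\sum_{i=1}^ru(S_i,O_i,\theta)-(1-\eta)\theta\Big], \tag{8}$$
$$V_O(S)=\delta+5\eta+c\,W_O(S),\qquad P(S)=-\frac1t\ln\Big(\frac1r\sum_{i=1}^re^{-t|S_i|/k}\Big).$$
The price $(1-\eta)\theta$ in (8) makes a positive $\theta$ useful only when almost all blocks of $S$ point to $O$. The function $P$ is a soft minimum of how full the blocks are. Finally, let
$$R_O(S)=\begin{cases}P(S)&\text{if }P(S)\le\delta+\eta,\\ \sigma_\eta\big(P(S),V_O(S)\big)&\text{otherwise,}\end{cases}\qquad G_O(S)=\min\Big\{1,\ R_O(S)+\frac{\eta|S|}n\Big\}.$$
Define $V_0,R_0,G_0$ in the same way from $W_0(S)=\frac1r\sum_iu(S_i)$, that is, by fixing $\theta=0$. The next two lemmas also hold for $R_0$, with the same proofs.

**Lemma 6.** *$R_O\le P$ everywhere, and $R_O(S)=P(S)$ whenever $P(S)\le\delta+2\eta$.*

**Proof:** The first claim follows from Lemma 5. For the second, suppose $\delta+\eta<P(S)\le\delta+2\eta$. Let $\pi$ be the fraction of blocks with $|S_i|<\delta k$. Then $\pi e^{-t\delta}\le e^{-tP(S)}$, so $\pi\le e^{-t\eta}$. We have $u(S_i)\ge-1-D$ on these blocks and $u(S_i)\ge-D$ on the others. Hence
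$$c\,W_O(S)\ge c\,W_0(S)\ge-cD-c\pi\ge-2\eta .$$
Thus $V_O(S)\ge\delta+3\eta\ge P(S)+\eta$, and Lemma 5a gives $R_O(S)=P(S)$. ■

**The submodularity ratio.** Call a set function $\varphi$ *regular* if, for all $S$, all $x\notin S$ and all $X\subseteq U\setminus S$,
$$0\le\varphi(x|S)\le O\Big(\frac1n\Big),\qquad \varphi(S\cup X)-\varphi(S)\le\sum_{x\in X}\varphi(x|S)+O\Big(\frac{|X|}{nm}\Big). \tag{9}$$

**Lemma 7.** *$R_O$ is regular.*

**Proof:** We follow the construction. Note that $rk=\Theta(n)$ and $rk^2=\Theta(nm)$.

*The function $P$.* It is concave and increasing in the variables $s_i=|S_i|/k\in[0,m/k]$. Its partial derivatives are at most $e^{tm/k}/r=O(1/r)$, and $|\partial_i^2P|\le t\,\partial_iP$. Adding an element raises one $s_i$ by $1/k$. Its marginal is therefore $O(1/n)$, and differs from its first-order estimate by $O(1/(rk^2))$. By concavity, the gain of $X$ is at most the sum of these estimates. So $P$ is regular.

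*The functions $W_O$ and $V_O$.* Let $\Psi(S,\theta)$ be the bracket in (8). All entries of $z$ are affine in $\theta$ and the indicator vector of $S$. Hence $\Psi$ extends to a smooth, jointly concave function. For each $\theta$, adding an element raises $\Psi$ by an amount in $[0,1/(rk)]$, so the same holds for $W_O$.

Let $\theta^*$ attain the maximum at $S$. Then $\partial_\theta\Psi(S,\theta^*)(\theta-\theta^*)\le0$ for all $\theta\in[0,\zeta]$, and joint concavity gives
$$W_O(S\cup X)-W_O(S)\le\sum_{x\in X}\partial_x\Psi(S,\theta^*).$$
Adding $x$ raises the entries of a single block by $0$ or $1/k$. By (7), Lemma 5b applies with $a=1/k$ and $M=\ell+2$. Therefore
$$W_O(x|S)\ge\Psi(S+x,\theta^*)-\Psi(S,\theta^*)\ge\partial_x\Psi(S,\theta^*)-\frac{\ell+2}{Drk^2}.$$
These two inequalities show that $W_O$, and hence $V_O$, is regular.

*The function $\varphi=\sigma_\eta(P,V_O)$.* Its marginals lie in $[0,O(1/n)]$, because $\nabla\sigma_\eta$ is a probability vector. Let $(p,1-p)$ be this gradient at $(P(S),V_O(S))$, and let $\bar\varphi=pP+(1-p)V_O$, which is regular. Concavity gives $\varphi(S\cup X)-\varphi(S)\le\bar\varphi(S\cup X)-\bar\varphi(S)$. Lemma 5b with $M=2$ gives $\varphi(x|S)\ge\bar\varphi(x|S)-O(1/n^2)$. Since $m\le n$, the function $\varphi$ is regular.

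*The function $R_O$.* If $P(S)>\delta+\eta$, then $R_O=\varphi$ on all supersets of $S$, so (9) holds at $S$. Otherwise $P(S+x)\le\delta+2\eta$ for every $x$. By Lemma 6, $R_O$ then has the same value and marginals at $S$ as $P$, and $R_O(S\cup X)\le P(S\cup X)$. So (9) at $S$ follows from the regularity of $P$. ■

**Proof of Theorem 2:** The functions $R_O$ and $R_0$ are monotone and vanish at $\emptyset$. Hence $G_O$ and $G_0$ are monotone with values in $[0,1]$.

*Property 1.* The function $\varphi(S)=R_O(S)+\eta|S|/n$ is regular, and all its marginals are at least $\eta/n$. The error term in (9) is therefore at most $(K/m)\sum_{x\in X}\varphi(x|S)$ for a constant $K$. So $\varphi$ has global ratio $1-K/m$. Truncation at 1 preserves the ratio, because $\sum_x\min\{a_x,y\}\ge\min\{\sum_xa_x,y\}$ for non-negative numbers.

At $S=O$ and $\theta=\zeta$, every entry in every block is at least $\zeta$, by Lemma 4a and $\zeta<1-\delta$. Thus $W_O(O)\ge\eta\zeta-D\ge1/c$, and so $V_O(O)\ge1+\eta$. Since $P(O)=1$, Lemma 5a gives $R_O(O)=1$. Hence $G_O(O)=1$.

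*Property 2.* If $S\in\mathcal F$, then at $\theta=0$ every block has an entry equal to 0. So $W_0(S)\le0$, which gives $R_0(S)\le\delta+5\eta$ and $G_0(S)\le\delta+6\eta$.

*Property 3.* Fix $S\subseteq U$, and call block $i$ a *hit* if $O_i\in\Lambda(S_i)$. If $i$ is not a hit, then $u(S_i,O_i,\theta)=u(S_i)$ for all $\theta$, by (7) and Lemma 5a. If $i$ is a hit, then $u(S_i,O_i,\theta)\le u(S_i)+\theta$. So with at most $(1-\eta)r$ hits, $\theta=0$ attains the maximum in (8), and $G_O(S)=G_0(S)$.

The blocks are hits independently, each with probability at most $\ell/|\mathcal C|$. The probability of more than $(1-\eta)r$ hits is thus at most
$$2^r\Big(\frac{\ell}{|\mathcal C|}\Big)^{(1-\eta)r}\le(2\ell)^r\,b^{-(1-\eta)n}e^{3\eta n}\le b^{-n}e^{5\eta n}.$$
The last step uses $b<e$ and $2\ell\le e^{\eta m}$. ■

## 4 Related Work

Sakaue and Ishihata (2018) accelerate best-first search for monotone submodular maximization under a knapsack constraint, using a stronger upper bound and a new stopping rule. Theorem 3 limits what any such refinement can achieve for $\gamma<1$ and general constraints.

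Value-query lower bounds go back to Nemhauser and Wolsey (1978), and were developed further by Feige et al. (2011) and Vondrák (2013). The comparison with a reference function in Theorem 3 is their standard argument. Harshaw et al. (2019) show that polynomially many queries cannot beat $1-e^{-\gamma}$ under a cardinality constraint. Pedramfar and Aggarwal (2026) give exponential lower bounds above the optimal ratio for functions with weak diminishing returns and bounded curvature. These results locate the ratio at which polynomially many queries stop being enough. They do not determine the base in $n$ beyond that ratio.

Under one matroid, randomized algorithms give a constant ratio for every $\gamma$ (Chen et al., 2018; Fu et al., 2026). Ward and Feldman (2026) show that the plain greedy algorithm has no constant ratio there for any $\gamma<1$. Zhang et al. (2026) bound its ratio in terms of $1-\gamma$ times the rank. Those are discontinuities at $\gamma=1$ for a single algorithm, while Theorem 4 concerns all algorithms.

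The expression $b(\delta)$ is not new. It is the base of approximate brute force in the work of Esmer et al. (2022, 2024) on $(1/\delta)$-approximate subset minimization, and Algorithm 1 is the analogous procedure for (1). Their lower bounds hide the set system behind an oracle. Here the set system is explicit, so all of the difficulty has to be placed in an almost submodular objective.

Lowering a function on the members of a code-like family is an idea of Balcan and Harvey (2011), who do so with matroid rank functions on nearly disjoint sets. Our construction allows large intersections and needs only short lists, which is what permits the rate $\ln b(\delta)$. Lemma 4 is the usual random-coding argument for list decoding (Elias, 1991). Smoothing a minimum of affine functions is standard in convex optimization (Nesterov, 2005).

## 5 Conclusion

For every fixed submodularity ratio below 1, we determined the optimal trade-off between the approximation bound and the base of the query complexity, in the worst case over down-closed constraints. Blind sampling attains it, and neither a tight CA heuristic nor full knowledge of the constraint improves it.

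Two cases are not settled here. Theorem 4 shows that the base for monotone objectives is strictly smaller at $\gamma=1$, but does not identify it. Also, the number of matroids in Theorem 3 depends on $\rho$, $\gamma$ and $\varepsilon$, so the theorem does not give the base for one matroid or for a prescribed number of them.

## References

M.-F. Balcan and N. J. A. Harvey. Learning submodular functions. In *STOC*, 2011.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

L. Chen, M. Feldman, and A. Karbasi. Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy? In *ICML*, 2018.

W. Chen, Y. Chen, and K. Q. Weinberger. Filtered search for submodular maximization with controllable approximation bounds. In *AISTATS*, 2015.

A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

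P. Elias. Error-correcting codes for list decoding. *IEEE Transactions on Information Theory*, 37(1):5–12, 1991.

B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. In *ESA*, 2022.

B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma. Optimally repurposing existing algorithms to obtain exponential-time approximations. In *SODA*, 2024.

U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153, 2011.

S. Fu, Y. Qiao, D. Tao, Z. Wan, and Q. Zhang. Poisson exchange beyond submodularity: Effective approximation algorithms for offline and online subset selection over matroids. arXiv:2609.24569, 2026.

C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019.

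G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3):177–188, 1978.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1):127–152, 2005.

M. Pedramfar and V. Aggarwal. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940, 2026.

S. Sakaue and M. Ishihata. Accelerated best-first search with upper-bound computation for submodular function maximization. In *AAAI*, 2018.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1):265–304, 2013.

J. Ward and M. Feldman. On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. arXiv:2609.05008, 2026.

Q. Zhang, S. Fu, S. Chen, C. Qian, and D. Tao. When weak submodularity meets matroids: How does standard greedy behave? arXiv:2610.26967, 2026.
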